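# MINIMIZING M-CONVEX FUNCTIONS ON CONSTANT-PARITY JUMP SYSTEMS IN O(n² log Φ) TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura and Tanaka (2007) minimize a separable-convex function on a finite jump system, and an M-convex function on a finite constant-parity jump system, in $O(n^4(\log\Phi)^2)$ time. Here $n$ is the dimension and $\Phi$ is the $L_\infty$-diameter. We work in their model, where a feasible vector is given and membership and value oracles have unit cost. We give a deterministic scaling algorithm that solves the M-convex problem in $O(n^2\log\Phi)$ time, within a factor $O(\log\Phi)$ of the best possible for deterministic algorithms. A variant runs in $O(n(n+\log\Phi)\log\Phi)$ time on every finite valuated jump system that satisfies a three-point convexity inequality along the coordinate axes. This class contains both problems. As an application, we minimize an M-convex function on a finite constant-parity jump system under a prescribed component sum in $O(n^3\log\Phi)$ time.

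**Key words.** jump system, M-convex function, valuated jump system, scaling algorithm, parametric search

**AMS subject classifications.** 90C10, 90C25, 90C27

## 1. Introduction

Jump systems, due to Bouchet and Cunningham [3], are sets of integer vectors that satisfy a two-step exchange axiom. They include delta-matroids, integral base polyhedra, and the degree sequences of the subgraphs of a graph. This paper treats three problems on a finite jump system of dimension $n$ and diameter $\Phi$:

- **(McFMin)** minimizing an M-convex function, where the jump system has constant parity;
- **(VcFMin)** minimizing an axially convex valuation, defined in Section 2;
- **(SumMin)** solving (McFMin) with the sum of the components prescribed.

Throughout, one feasible vector is given, and each call to the membership or value oracle takes unit time.

### 1.1. Convex Optimization on Jump Systems

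Murota [9] introduced M-convex functions on constant-parity jump systems. Examples arise from weighted $b$-matchings and from separable-convex costs on degree sequences. Descent algorithms with pseudo-polynomial bounds are studied in [8, 9, 11], and in [1, 7] for separable-convex functions on arbitrary jump systems.

Shioura and Tanaka [15, Theorems 4.5 and 4.10] gave the first polynomial algorithms for both kinds of function. They use domain reduction [13] and take $O(n^4(\log\Phi)^2)$ time. We know of no faster published algorithm for (McFMin). When all feasible vectors have the same component sum, the scaling algorithms of Shioura [14] and Tamura [16] take $O(n^3\log(2+\Phi/n))$ time.

In Section 3 we solve (McFMin) in $O(n^2\log\Phi)$ time. This saves a factor $n^2\log\Phi$ over [15], and it also improves the bound of [14, 16] without their constant-sum assumption. A deterministic algorithm needs $\Omega(n^2+n\log\Phi)$ oracle calls; we do not close the remaining logarithmic gap.

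Our analysis is carried out for the valuated jump systems of Shao and Xu [12], subject to one convexity condition along the axes. The resulting problem (VcFMin) contains both problems of [15], and we solve it in $O(n(n+\log\Phi)\log\Phi)$ time.

The idea of taking a long step after certifying a bound on a minimizer comes from Hochbaum [5] and from [14, 16]. Those algorithms rely on a constant sum, which turns lower bounds on all components into an estimate of the distance to a minimizer. A jump system offers no such constraint, and it may have holes. We use three ingredients instead.

1. A minimizer cut property holds for long steps in a direction that is nearly blocked.
2. A coarse version of the procedure UPPER_BOUND of [15] ensures that every cut makes progress.
3. A component is fixed as soon as it receives cuts in both directions. The errors caused by fixing may pass from one component to the next, but we show that their total is only linear in $n$.

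### 1.2. Optimization with a Prescribed Component Sum

The problem (SumMin) generalizes the search for a subgraph with a given number of edges and minimum convex degree cost, studied by Apollonio and Sebő [2]. Murota [9] gave an optimality criterion for it and described how its optimal solutions depend on the sum.

In Section 3.5 we combine our algorithm with Megiddo's parametric search [6] and obtain an $O(n^3\log\Phi)$ bound. It does not depend on the function values, and it is smaller than the bound of [15] for the unconstrained problem.

## 2. Preliminaries on Jump Systems

Let $V=\{v_1,\dots,v_n\}$, let $\chi_v$ be the unit vector of $v$, and put $N_1=\{\pm\chi_v\mid v\in V\}$ and $x(V)=\sum_v x(v)$. We write $s\perp t$ if $s,t\in N_1$ have different supports. A *move* is an integer vector $d$ with $1\le\|d\|_1\le2$. A *box* is a product of integer intervals, and $B(x,y)$ is the smallest box containing $x$ and $y$. Put
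$$\mathrm{inc}(x,y)=\{s\in N_1\mid\langle s,y-x\rangle\ge1\}.$$

A nonempty set $J\subseteq\mathbb Z^V$ is a *jump system* if the following holds.

**(J-EXC₀)** If $x,y\in J$, $s\in\mathrm{inc}(x,y)$ and $x+s\notin J$, then $x+s+t\in J$ for some $t\in\mathrm{inc}(x+s,y)$.

It has *constant parity* if $x(V)$ has the same parity for all $x\in J$. Reflections of jump systems and their nonempty intersections with boxes are again jump systems. From now on $J$ is a finite jump system, and $\Phi$ is the larger of $2$ and $\max_{x,y\in J}\|x-y\|_\infty$.

**Proposition 2.1** ([15, Theorems 3.2 and 3.3]). *Given a vector in $J$, a linear function can be minimized on $J$ in $O(n^2\log\Phi)$ time, and a single component can be minimized or maximized in $O(n\log\Phi)$ time.*

For $x\in J$ and $s=\pm\chi_u$, define
$$\delta(x,s)=\max\{j\in\mathbb Z_+\mid x+js\in J\},\qquad h_{x,s}(y)=\langle s,y-x\rangle-\sum_{v\ne u}|y(v)-x(v)|.$$

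**Proposition 2.2** ([15, Lemma 3.6], up to reflection). *If $x,y\in J$ and $h_{x,s}(y)\ge1$, then $x+s\in J$ or $x+2s\in J$.*

**Corollary 2.3.** *Let $x,y\in J$ and $s\in N_1$.*

(i) $h_{x,s}(y)\le\delta(x,s)$.

(ii) *If $h_{x,s}(y)\ge0$, then $\delta(y,s)\le\delta(x,s)$.*

(iii) *For $j\ge1$, we have $j\le\delta(x,s)$ if and only if $x+js\in J$ or $x+(j+1)s\in J$.*

*Proof.* For (i), apply Proposition 2.2 at $x+\delta(x,s)s$. For (ii), apply (i) to $y+\delta(y,s)s$. In (iii), the "if" part is clear. If neither vector is in $J$, apply Proposition 2.2 at $x+is$, where $i<j$ is largest with $x+is\in J$. This gives $\delta(x,s)=i$. □

A function $f:J\to\mathbb R$ is extended by $+\infty$ outside $J$, and $f[q]$ denotes $f-\langle q,\cdot\rangle$. If $J$ has constant parity, $f$ is *M-convex* when it satisfies the following axiom.

**(M-EXC)** For $x,y\in J$ and $s\in\mathrm{inc}(x,y)$, some $t\in\mathrm{inc}(x+s,y)$ satisfies $f(x+s+t)+f(y-s-t)\le f(x)+f(y)$.

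For an arbitrary $J$, consider two further conditions.

**(VAL)** For every $q\in\mathbb R^V$, if $x$ and $y$ are the only minimizers of $f[q]$ on $B(x,y)$, then $\|x-y\|_1\le2$.

**(CVX)** $2f(x)\le f(x+s)+f(x-s)$ for all $x\in J$ and $s\in N_1$.

Up to sign, (VAL) is the definition of a valuated jump system in [12]; on $\{0,1\}^V$ it gives the valuated delta-matroids of [4]. We call $f$ an *axially convex valuation* if it satisfies both conditions.

Condition (CVX) holds for the restriction of any convex function to $J$. It is vacuous if $J$ has constant parity or $J\subseteq\{0,1\}^V$. Each of (M-EXC), (VAL) and (CVX) is preserved by adding a linear function and by restricting to a box that meets $J$.

**Theorem 2.4** ([1]; see [15, Theorem 4.1]). *A vector $x\in J$ minimizes a separable-convex function on $J$ if no move from $x$ within $J$ decreases its value.*

**Proposition 2.5.** *M-convex functions on constant-parity jump systems and separable-convex functions on jump systems are axially convex valuations.*

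*Proof.* Only (VAL) needs proof. Let $x\ne y$ be the only minimizers of $f[q]$ on $B(x,y)$. If $f$ is M-convex, (M-EXC) gives a minimizer $x+s+t\ne x$ in this box, and it must be $y$.

Let $f$ be separable-convex. For small $\eta>0$, the best and second best vectors for $f[q+\eta(y-x)]$ on $B(x,y)$ are $y$ and $x$. By Theorem 2.4 applied to $J\cap B(x,y)$, the difference $y-x$ is a move. □

## 3. Faster Algorithms for Convex Optimization on Jump Systems

Our main result is the following.

**Theorem 3.1.** *Let $J$ be a finite jump system, and suppose that a vector in $J$ and oracles for $J$ and $f:J\to\mathbb R$ are given.*

(i) *If $J$ has constant parity and $f$ is M-convex, a minimizer of $f$ can be found deterministically in $O(n^2\log\Phi)$ time.*

(ii) *If $f$ is an axially convex valuation, a minimizer can be found deterministically in $O(n(n+\log\Phi)\log\Phi)$ time.*

*In both cases the values of $f$ are used only through comparisons.*

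As in [15], each query differs from the current vector in a bounded number of components and is charged unit time. We break ties between values lexicographically, which takes constant time for such vectors. This amounts to adding $\sum_i\eta^ix(v_i)$ to $f$ for a small $\eta>0$. Hence we may assume that **$f$ is injective on $J$**. Its minimizer is denoted by $x_*$.

### 3.1. Sensitivity and Minimizer Cut Properties

The statements of this subsection are proved in Section 3.6. The first lemma does not need injectivity. Its part (iii) is a box version of [12, Lemma 2].

**Lemma 3.2.** *Let $g:J\to\mathbb R$ satisfy* (VAL), *let $B$ be a box, and let $x\in J\cap B$.*

(i) *Suppose that $x$ minimizes $g$, but not $g[p]$, on $B$. Then there are $\tau\in[0,1)$ and a move $d$ with $\langle p,d\rangle>0$ such that $x$ and $x+d$ both minimize $g[\tau p]$ on $B$. Consequently, a sequence of moves $d$ with $\langle p,d\rangle>0$ leads from $x$ to a minimizer of $g[p]$ on $B$, through minimizers on $B$ of functions $g[\tau p]$ with $0\le\tau\le1$.*

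(ii) *If $g(x+d)\ge g(x)$ for all moves $d$ with $x+d\in B$, then $x$ minimizes $g$ on $B$.*

(iii) *Suppose that $x$ minimizes $g$ on $B$, that $s\in N_1$, and that $B'=\{w\in B\mid\langle s,w-x\rangle\ge1\}$ meets $J$. Then $g$ has a minimizer on $B'$ of the form $x+s+t$ with $t\in N_1\cup\{\mathbf 0\}$.*

In the remaining statements, $f$ is an injective axially convex valuation.

**Lemma 3.3.** *Let $B'\subseteq B$ be boxes meeting $J$, and let $x$ and $x'$ minimize $f$ on $B$ and $B'$. Then $\|x-x'\|_1\le2\min_{w\in B'}\|x-w\|_1$.*

Next come the cut properties. For M-convex functions, part (i) of the first is a variant of the cut property of Murota and Tanaka [11].

**Theorem 3.4** (unit-step cut). *Let $x\in J$ and $s\in N_1$. Then $\langle s,x_*-x\rangle\le0$ in each of the following cases:*

(i) *$x+s\notin J$, and $f(x+s+t)\ge f(x)$ for all $t\in N_1$;*

(ii) *$x+t\in J$ and $f(x+t)\le f(x+s)$ for all $t\in N_1$.*

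**Theorem 3.5** (long-step cut). *Let $y\in J$ and $r\in N_1$, and let $\ell\ge1$ be an integer. Assume that $\delta(y,r)=0$ or that $f$ is M-convex. If $f(y+\ell(r+t))\ge f(y)$ for all $t\perp r$, then*
$$\langle r,x_*-y\rangle\le\delta(y,r)+(n-1)(\ell-1).$$

The last lemma will show that a direction found to be infeasible need not be tested again.

**Lemma 3.6.** *Let $x\in J$ and $s\perp t$, and let $\varepsilon$ be an integer with $\delta(x,s)\le\varepsilon-1$. Assume that $\delta(x,s)=0$ or that $f$ is M-convex. If some $b\in J$ has $h_{x,s}(b)=0$ and $\langle t,b-x\rangle\ge2\varepsilon-1$, then $x+\varepsilon(s+t)\in J$.*

### 3.2. Scaling Algorithm

The algorithm uses two procedures, described in Sections 3.3 and 3.4.

**Theorem 3.7.** *For any $x_0\in J$ and integer $\alpha\ge1$, the procedure* PHASE$(x_0,\alpha)$ *outputs $x\in J$ with $\|x-x_*\|_1\le8n\alpha$. Each component of its current vector changes monotonically. As long as that vector is within $L_1$-distance $L$ of $x_0$, the time spent is $O((n+L/\alpha)n)$ in the M-convex case and $O((n+L/\alpha)(n+\log\alpha))$ in general.*

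**Theorem 3.8.** *If $x_0\in J$ and $\|x_0-x_*\|_1\le D$, then* FINISH$(x_0)$ *outputs $x_*$ in $O(n^2+nD\log\Phi)$ time.*

**Algorithm SCALING**

- **Step 0:** Let $x$ be the given vector. Compute $\Phi$, and let $\alpha$ be the least power of two with $\alpha\ge\Phi$.
- **Step 1:** Put $x:=$ PHASE$(x,\alpha)$.
- **Step 2:** If $\alpha>1$, halve $\alpha$ and go to Step 1. Otherwise output FINISH$(x)$.

*Proof of Theorem 3.1.* Step 0 takes $O(n^2\log\Phi)$ time by Proposition 2.1. Each of the $O(\log\Phi)$ phases starts with $\|x-x_*\|_1\le16n\alpha$, so Theorem 3.7 applies with $L=24n\alpha$. Theorem 3.8 then applies with $D=8n$. □

**Proposition 3.9.** *Let $n,\Phi\ge2$. A deterministic algorithm that solves* (McFMin) *on all instances of dimension $n$ and diameter at most $\Phi$ makes $\Omega(n^2+n\log\Phi)$ oracle calls in the worst case.*

*Proof.* Take $f(x)=-x(V)$ and the initial vector $\mathbf 0$. Distinguishing $J=\{\mathbf 0\}$ from all systems $\{\mathbf 0,\chi_u+\chi_v\}$ with $u\ne v$ takes $n(n-1)/2$ calls. The systems $\{x\in2\mathbb Z^V\mid\mathbf 0\le x\le2c\}$ with $c\in\{0,\dots,\lfloor\Phi/2\rfloor\}^V$ have distinct optimal solutions, and each call has only two possible answers. □

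### 3.3. Approximation of the Minimizer

Put $\varepsilon=\lceil\alpha/n\rceil$ and $\ell=2\varepsilon-1$. The procedure keeps a vector $x\in J$ and a set $F\subseteq V$ of *fixed* elements. Let $N$ be the set of vectors in $N_1$ supported outside $F$.

An element $v\notin F$ may carry a *mark*, consisting of a direction $\sigma_v\in\{\pm\chi_v\}$ and a level $m_v$. It is *pending* if it is marked and $\langle\sigma_v,x\rangle<m_v+\alpha$.

**Procedure PHASE$(x_0,\alpha)$**

- **Step 0:** Put $x:=x_0$ and $F:=\emptyset$. No element is marked.
- **Step 1:** If $F=V$, output $x$. If some element $u$ is pending, put $s:=\sigma_u$ and go to Step 3.
- **Step 2:** If $x+s\notin J$ for some $s\in N$, let $t\in N$ minimize $f(x+s+t)$. Otherwise let $s\in N$ maximize $f(x+s)$, and put $t:=-s$. Go to Step 6.
- **Step 3-1:** While $u$ is pending and $x+js\in J$ for some $j\in\{\varepsilon,\varepsilon+1\}$, put $x:=x+js$.
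- **Step 3-2** (omitted in the M-convex case): If $u$ is pending, put $x:=x+\delta(x,s)s$.
- **Step 4:** For each pending $v\ne u$ in turn: while $u$ and $v$ are pending and $x+\varepsilon(s+\sigma_v)\in J$, put $x:=x+\varepsilon(s+\sigma_v)$.
- **Step 5:** If $u$ is not pending, go to Step 1. Otherwise let $t\in N$ minimize $f(x+\ell(s+t))$.
- **Step 6:** Let $t=\pm\chi_v$. If $v$ is marked and $\sigma_v=-t$, add $v$ to $F$. Otherwise mark $v$ with $\sigma_v:=t$ and $m_v:=\langle t,x\rangle$. Go to Step 1.

If $u$ is pending after Step 3-1, then $\delta(x,s)\le\varepsilon-1$ by Corollary 2.3 (iii). The same corollary allows $\delta(x,s)$ to be found by binary search.

A direction $\sigma_v$ never changes once it is set. The component $x(v)$ moves only in that direction, only while $v$ is pending, and by at most $\varepsilon+1\le\alpha+1$ at a time. Thus all components are monotone, and every marked $v$ satisfies
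$$\langle\sigma_v,x\rangle\le m_v+2\alpha.\tag{3.1}$$

#### 3.3.1. Validity

Let $x_F$ minimize $f$ among the vectors that agree with $x$ on $F$. In the next proof, the results of Section 3.1 are applied to this restriction of $f$, viewed as a function of the components outside $F$.

**Lemma 3.10.** *Whenever Step 6 is reached, $t$ is not the direction of a pending element, and*
$$\langle t,x_F-x\rangle\ge-2\alpha.\tag{3.2}$$

*Proof.* Suppose first that $t$ comes from Step 2, so that nothing is pending. If $t=-s$ was chosen by the second rule, Theorem 3.4 (ii) gives (3.2).

Under the first rule, put $y=x+s+t$. Then $y\in J$, because $-s$ was a candidate for $t$. Theorem 3.4 (i) applies to $y$ and $-t$, and gives
$$\langle t,x_F-x\rangle\ge\langle t,y-x\rangle=1+\langle t,s\rangle\ge0.$$

Now suppose that $t$ comes from Step 5. By Corollary 2.3 (ii), $\delta(x,s)$ does not increase during Step 4. So throughout Steps 4 and 5 it is at most $\varepsilon-1$, and it is zero if Step 3-2 was executed.

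Let $v\ne u$ be pending in Step 5. Its loop in Step 4 ended at a vector $x'$ with $x'+\varepsilon(s+\sigma_v)\notin J$. The vector $b=x+\ell(s+\sigma_v)$ satisfies $h_{x',s}(b)=0$ and $\langle\sigma_v,b-x'\rangle=\ell$. Hence $b\notin J$ by Lemma 3.6. Also $x+2\ell s\notin J$. On the other hand, $y=x+\ell(s+t)$ lies in $J$, again because $-s$ was a candidate. This proves the first claim.

Put $r=-t$. By the choice of $t$, we have $f(y+\ell(r+t'))\ge f(y)$ for all $t'\in N$. We claim that
$$\langle r,x_F-y\rangle\le2\alpha.\tag{3.3}$$

[Case 1: $\varepsilon=1$] Here $\ell=1$ and $y+r=x+s\notin J$, so Theorem 3.4 (i) gives (3.3).

[Case 2: $\varepsilon\ge2$] Put $\delta=\delta(x,s)$. We first show that $\delta(y,r)\le\delta$. This is trivial if $t=-s$. Otherwise $t\perp s$. For $j\in\{\delta+1,\delta+2\}$ we have $j\le\varepsilon+1\le\ell$, and hence $h_{x,s}(y+jr)=j>\delta$. Parts (i) and (iii) of Corollary 2.3 now give $\delta(y,r)\le\delta$. By Theorem 3.5,
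$$\langle r,x_F-y\rangle\le(\varepsilon-1)+(n-1)(2\varepsilon-2)\le2\alpha.$$

Since $\langle t,y-x\rangle=\ell(1+\langle t,s\rangle)\ge0$, inequality (3.3) implies (3.2). □

By Lemma 3.10, an element is marked again only after its component has advanced by at least $\alpha$. As $J$ is finite, the procedure terminates.

**Lemma 3.11.** *The output $x$ satisfies $\|x-x_*\|_1\le8n\alpha$.*

*Proof.* The vector $x_F$ starts at $x_*$ and changes only when an element is fixed. Let $e_v=|x(v)-x_F(v)|$ just before $v$ is fixed. By Lemma 3.3, fixing $v$ moves $x_F$ by at most $2e_v$ in $L_1$-norm. The component $v$ accounts for $e_v$ of this, so the other components change by at most $e_v$ in total.

Let $P_v$ be the total variation of $x_F(v)$ from the start until just before $v$ is fixed. We have shown that
$$\sum_vP_v\le\sum_ve_v.\tag{3.4}$$

Consider one element $v$, and assume by symmetry that $\sigma_v=+\chi_v$. Let $\beta$ be the value of $x_F(v)$ when $v$ is last marked, and $\gamma$ its value just before $v$ is fixed. Applying (3.2) at these two moments and using (3.1), we see that the final value $x(v)$ satisfies
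$$\gamma-2\alpha\le x(v)\le m_v+2\alpha\le\beta+4\alpha.$$
Hence some number $c$ between $\beta$ and $\gamma$ has $|x(v)-c|\le4\alpha$. It follows that
$$
\begin{aligned}
|x(v)-x_*(v)|+e_v&\le|c-x_*(v)|+|c-\gamma|+8\alpha\\
&\le|\beta-x_*(v)|+|\beta-\gamma|+8\alpha\ \le\ P_v+8\alpha.
\end{aligned}
$$
Sum over $v$ and apply (3.4). □

#### 3.3.2. Time Complexity

Consider an initial part of the run in which $\|x-x_0\|_1\le L$. By monotonicity, the total distance traveled is at most $L$. So there are at most $n+L/\alpha$ markings.

Each pass from Step 1 marks an element, fixes an element, or ends the pending state of $u$. The last event occurs at most once per marking. Hence there are $O(n+L/\alpha)$ passes.

Each update in Steps 3-1 and 4 has length at least $\alpha/n$, so there are at most $nL/\alpha$ such updates. Apart from them, a pass takes $O(n)$ time, plus $O(1+\log\alpha)$ for Step 3-2. This completes the proof of Theorem 3.7.

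### 3.4. Exact Computation of a Nearby Minimizer

The final procedure grows a box around $x_0$ and tracks the minimizer on it. Releasing constraints one at a time in this way is also used in [12].

**Procedure FINISH$(x_0)$**

- **Step 0:** Put $w:=x_0$, $B:=\{x_0\}$ and $R:=0$.
- **Step 1:** If $\|w-x_0\|_\infty\le R-2$, output $w$.
- **Step 2:** For each $s\in N_1$, do the following.
  - **Step 2-1:** Move the side of $B$ with outer normal $s$ outward by one.
  - **Step 2-2:** If $\langle s,w-x_0\rangle\ge R-1$, replace $w$ by the best vector of $B$ among $w$ and the vectors $w+s+t$ with $t\in N_1\cup\{\mathbf 0\}$.
- **Step 3:** Increase $R$ by one and go to Step 1.

*Proof of Theorem 3.8.* In Step 1 we have $B=x_0+[-R,R]^V$. We show that $w$ remains the minimizer on $B$. Suppose that Step 2-1 produces a new minimizer $w'\ne w$. Then $\langle s,w'-x_0\rangle=R+1$. Lemma 3.2 (iii), applied to $w'$ and $-s$, gives $w'=w+s+t$ with $t\in N_1\cup\{\mathbf 0\}$. In particular $\langle s,w-x_0\rangle\ge R-1$, so Step 2-2 finds $w'$.

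At termination every move from $w$ stays in $B$, so $w=x_*$ by Lemma 3.2 (ii). Termination occurs at the latest when $R=\|x_*-x_0\|_\infty+2\le\min\{D,\Phi\}+2$.

Let $k_R\le2n$ be the number of searches made in Step 2-2 in round $R$. At the start of the round, Lemma 3.3 gives $\|w-x_*\|_1\le2D$, and hence $\|w-x_0\|_1\le3D$. During the round, $w$ travels at most $2k_R$. Summing the condition of Step 2-2 over the $k_R$ distinct directions gives
$$k_R(R-1)\le3D+2k_R.$$
Thus $k_R\le3D/(R-3)$ for $R\ge4$, and $\sum_Rk_R=O(n+D\log\Phi)$. Each search takes $O(n)$ time, as does the remaining work in each round. □

### 3.5. Application to Minimization with a Prescribed Component Sum

Let $f$ be M-convex on a finite constant-parity jump system $J$, and let $k\in\mathbb Z$. We consider

**(SumMin)** Minimize $f(x)$ subject to $x\in J$ and $x(V)=k$.

**Theorem 3.12.** *Given a vector in $J$, one can solve* (SumMin), *or find that it is infeasible, in $O(n^3\log\Phi)$ time.*

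*Proof.* Replace the given function by
$$f(x)+\eta\|x\|_2^2+\sum_i\eta^{i+1}x(v_i)$$
for a sufficiently small $\eta>0$. The new $f$ is injective, and it is M-convex because separable-convex terms preserve (M-EXC). We treat $\eta$ symbolically. Every number whose sign is needed below is a polynomial in $\eta$ with $O(1)$ terms, so each comparison takes constant time.

Write $f_\mu(x)=f(x)-\mu x(V)$. Let $z(\mu)$ be the minimizer of $f_\mu$, with ties broken lexicographically.

[Structure of the solutions; cf. [9]] Apply Lemma 3.2 (i) as $\mu$ goes from $-M$ to $M$, for large $M$. By constant parity we obtain a chain $z_0\le z_1\le\dots\le z_m$ whose differences have the form $\chi_u+\chi_v$, with $u=v$ allowed. The sums $z_j(V)$ run through all values of $x(V)$ on $J$. Feasibility can therefore be decided by Proposition 2.1 and a parity check. Assume that the problem is feasible.

Each $z_j$ minimizes some $f_\mu$, so it is the unique optimal solution for its own sum. For the same reason,
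$$f(z_{j+1})-2f(z_j)+f(z_{j-1})\ge0.$$
The left side is a nonzero polynomial in $\eta$. Indeed, if the two moves differ, a coefficient of some $\eta^{i+1}$ is nonzero, and if they agree, the coefficient of $\eta$ is nonzero. Hence the inequality is strict.

So the optimal solution $z_*$ is the only minimizer of $f_{\mu_*}$ for some $\mu_*$, and we may choose $\mu_*$ so that $f_{\mu_*}$ is injective. Every $z(\mu)$ belongs to the chain. We have $z(\mu)\le z_*$ for $\mu\le\mu_*$ and $z(\mu)\ge z_*$ for $\mu\ge\mu_*$. In particular,
$$\|z(\mu)-z_*\|_1=|z(\mu)(V)-k|.$$

[Testing a value $\mu$] Let $\alpha\ge4$ be a power of two, and let $x\in J$ satisfy $\|x-z_*\|_1\le16n\alpha$. Run PHASE$(x,\alpha/4)$ for $f_\mu$. If it is completed, its output $x'$ satisfies $\|x'-z(\mu)\|_1\le2n\alpha$.

If $\mu\le\mu_*$, monotonicity shows that the total increase of the components is at most $18n\alpha$. Once the increase exceeds this amount, we stop and report $\mu>\mu_*$. Symmetrically, a total decrease above $18n\alpha$ shows that $\mu<\mu_*$. By Theorem 3.7 the test takes $O(n^2)$ time.

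If the run is completed, then $x'(V)>k+2n\alpha$ implies $\mu>\mu_*$, and $x'(V)<k-2n\alpha$ implies $\mu<\mu_*$. In the remaining case we call the test *successful*. Then $\|z(\mu)-z_*\|_1\le4n\alpha$ and $\|x'-z_*\|_1\le6n\alpha$.

[One round] Following [6], simulate PHASE$(x,\alpha)$ for $f_{\mu_*}$ without knowing $\mu_*$. Function values enter only through the minimizations over $t$ in Steps 2 and 5, since the second rule of Step 2 does not occur under constant parity.

The best $t$ of the form $+\chi_v$ and the best $t$ of the form $-\chi_v$ do not depend on $\mu_*$. Choosing between them requires comparing $\mu_*$ with at most one number, which we test. A successful test ends the round.

If no test is successful, the simulation ends after $O(n)$ tests with an output $x'$ such that $\|x'-z_*\|_1\le8n\alpha$. The tests confine $\mu_*$ to an open interval. Every $\mu$ in this interval gives the same run, so it satisfies $\|x'-z(\mu)\|_1\le8n\alpha$.

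In either case, the round takes $O(n^3)$ time and produces $x'$ and $\mu$ with
$$\|x'-z_*\|_1\le8n\alpha,\qquad\|z(\mu)-z_*\|_1\le16n\alpha.$$

[Conclusion] Start with the least power of two $\alpha\ge\max\{4,\Phi\}$. After each round, replace $x$ by $x'$ and halve $\alpha$. After the round with $\alpha=4$, compute $z(\mu)$ by Theorem 3.1. It is at most $32n$ steps from $z_*$ along the chain. Each step takes $O(n^2)$ time, since $z_{j\pm1}$ is the best of the vectors $z_j\pm(\chi_u+\chi_v)$. □

Constant parity cannot be dropped here. The even vectors of $\{0,1\}^V$ form a jump system, and they still do after any one odd vector is added. For odd $k$, a deterministic feasibility test therefore needs $\binom nk$ membership queries.

### 3.6. Proofs

#### 3.6.1. Proofs of the Sensitivity Properties

*Proof of Lemma 3.2.* (i) Let $\tau<1$ be largest such that $x$ minimizes $g[\tau p]$ on $B$. Since $J$ is finite, $g[\tau p]$ has a minimizer $y$ on $B$ with $\langle p,y-x\rangle>0$. Choose such a $y$ closest to $x$ in $L_1$-distance, and put
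$$\psi(w)=\langle p,w-x\rangle-\frac{\langle p,y-x\rangle}{\|y-x\|_1}\,\|w-x\|_1.$$
On $B(x,y)$ the function $\psi$ is affine. It vanishes at $x$ and $y$, and it is negative at every other minimizer of $g[\tau p]$ in this box. So for small $\eta>0$, the only minimizers of $g[\tau p]-\eta\psi$ on $B(x,y)$ are $x$ and $y$. By (VAL), $y-x$ is a move.

Now repeat the argument with $y$, $g[\tau p]$ and $(1-\tau)p$. The process ends because $\langle p,\cdot\rangle$ increases strictly.

(ii) Suppose that $g(y)<g(x)$ for some $y\in B$. On $B(x,y)$ we have $\|w-x\|_1=\langle p,w-x\rangle$ for a sign vector $p$. For large $M$, the vector $x$ minimizes $g[-Mp]$ on this box. Part (i), applied to $g[-Mp]$ and $Mp$, gives $\tau<1$ and a move $d$ within the box such that
$$g(x+d)+(1-\tau)M\|d\|_1=g(x).$$
This contradicts the assumption.

(iii) Let $y$ minimize $g$ on $B'$. For large $M$, the vector $x$ does not minimize $g[Ms]$ on $B(x,y)$. By (i), there are $\tau\ge0$ and a move $d$ with $\langle s,d\rangle\ge1$ such that $x+d$ minimizes $g[\tau Ms]$ on $B(x,y)$. Then $x+d\in B'$ and
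$$g(x+d)\le g(y)-\tau M\langle s,y-x-d\rangle\le g(y).\qquad\square$$

*Proof of Lemma 3.3.* We can pass from $B(x,x')$ to $B(x,x')\cap B'$ by $\min_{w\in B'}\|x-w\|_1$ operations, each of which moves one side inward by one. All intermediate boxes contain $x'$. By Lemma 3.2 (iii), each operation changes the minimizer by at most a move. The first minimizer is $x$ and the last is $x'$. □

#### 3.6.2. Proof of the Unit-Step Cut Property

Write $\Delta(d)=f(x+d)-f(x)$.

**Lemma 3.13.** *Let $\theta\ge0$. If $\Delta(d)\ge\theta\,h_{x,s}(x+d)$ for every move $d$ with $\langle s,d\rangle\ge0$, then $\langle s,x_*-x\rangle\le0$.*

*Proof.* Suppose that $\langle s,x_*-x\rangle\ge1$. On $C=B(x,x_*)$ we have $h_{x,s}(w)=\langle q,w-x\rangle$, where $q\in\{0,\pm1\}^V$ and $\langle q,s\rangle=1$. By Lemma 3.2 (ii), $x$ minimizes $f[\theta q]$ on $C$.

Lemma 3.2 (i), with $p=-\theta q$, gives a sequence of moves $d$ from $x$ to $x_*$, each with $\theta\langle q,d\rangle<0$. But every move with $\langle s,d\rangle\ge1$ has $\langle q,d\rangle\ge0$. Hence $\langle s,\cdot\rangle$ never increases along the sequence, a contradiction. □

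*Proof of Theorem 3.4* (i). If also $x+2s\notin J$, the claim is Lemma 3.13 with a large $\theta$.

In general, suppose that the claim fails. Consider the vectors $y$ that minimize $f$ on $B(x,y)$ and have $\langle s,y-x\rangle\ge1$; the vector $x_*$ is one of them. Choose such a $y$ closest to $x$, and put $m=\langle s,y-x\rangle$. If $m=1$, the case just settled applies to the restriction of $f$ to $B(x,y)$ and gives a contradiction. So $m\ge2$.

Suppose that some $t\in\mathrm{inc}(y,x)$ has $t\perp s$. By Lemma 3.2 (iii), the minimizer on $B(x,y+t)$ has the form $y'=y+t+t'$ with $\|t'\|_1\le1$. It minimizes $f$ on $B(x,y')$, is closer to $x$, and has $\langle s,y'-x\rangle\ge m-1\ge1$. This contradicts the choice of $y$.

Thus $y=x+ms$. Since $x+s\notin J$ and $\Delta(2s)\ge0$, Lemma 3.2 (ii) shows that $x$ also minimizes $f$ on $B(x,y)$. This contradicts injectivity. □

*Proof of Theorem 3.4* (ii). We first show that
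$$\Delta(r+t)\ge\Delta(r)-\Delta(-t)\qquad(r\perp t).\tag{3.5}$$
If this fails, choose $\mu$ with $f(x+r+t)-f(x+r)<\mu<f(x)-f(x-t)$, and put $g=f[\mu t]$. By (CVX) at $x$ and at $x+r$,
$$g(x-t)<g(x)<g(x+t),\qquad g(x+r-t)>g(x+r)>g(x+r+t).$$
Let $B$ be the box formed by these six vectors. For large $M$, the vector $x-t$ minimizes $g[-Mr]$ on $B$. The only minimizer among the last three vectors is $x+r+t$, at distance three from $x-t$. This contradicts Lemma 3.2 (iii) and proves (3.5).

Put $\theta=\Delta(s)$. For every $t\in N_1$, condition (CVX) gives $\Delta(t)\ge-\Delta(-t)\ge-\theta$ and $\Delta(2t)\ge2\Delta(t)$. In particular $\theta\ge0$. By (3.5), we have $\Delta(s+t)\ge0$ for $t\perp s$, and $\Delta(r+t)\ge-2\theta$ for $r\perp t$. These are the hypotheses of Lemma 3.13. □

#### 3.6.3. Proof of the Long-Step Cut Property

Put $\delta=\delta(y,r)$ and $\hat y=y+\delta r$. Suppose, contrary to Theorem 3.5, that
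$$\langle r,x_*-\hat y\rangle>(n-1)(\ell-1).$$
The function $h=h_{\hat y,r}$ is affine on $C=B(\hat y,x_*)$, and it is nonpositive on $J$ by Corollary 2.3 (i). Put $g=f-Mh$ on $C$. We take $M$ so large that, within $J\cap C$, every vector with $h=0$ is better than every vector with $h<0$.

Call $w\in J\cap C$ *good* if it minimizes $g$ on $B(\hat y,w)$. Since $h(\hat y)=0$, good vectors have $h(w)=0$.

**Claim 1.** *There are a good vector $b$ and a direction $t\perp r$ with $\langle t,b-\hat y\rangle\ge\ell$.*

Let $b$ minimize $g$ on $C$. Then $b$ is good, and $b+r\notin J$ because $h(b+r)=1$. For $t'\in N_1$ we have $h(b+r+t')\in\{0,2\}$. So if $b+r+t'\in J\cap C$, then $h(b+r+t')=0$ and $f(b+r+t')\ge f(b)$.

Theorem 3.4 (i), applied to the restriction of $f$ to $C$, gives $\langle r,x_*-b\rangle\le0$. Since $h(b)=0$,
$$\sum_{v\notin\mathrm{supp}(r)}|b(v)-\hat y(v)|=\langle r,b-\hat y\rangle>(n-1)(\ell-1).$$
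One term of the sum is therefore at least $\ell$, which proves the claim.

**Claim 2.** *If $w$ is good, $t'\in\mathrm{inc}(\hat y,w)$ and $t'\perp r$, then $w-r-t'$ is good.*

By Lemma 3.2 (iii), $g$ has a minimizer $w'=w-t'+t''$ on $B(\hat y,w-t')$ with $\|t''\|_1\le1$. This vector is good, so $h(w')=0$. Now $h(w-t')=1$, and the only unit step from $w-t'$ into this box that decreases $h$ is $-r$. Hence $t''=-r$, which proves the claim.

Apply Claim 2 repeatedly to $b$, first in the directions other than $t$ and then in the direction $t$. It follows that $b_i=\hat y+i(r+t)$ is good for $0\le i\le\ell$. By injectivity, $f(b_\ell)<f(b_0)$. If $\delta=0$, this already contradicts the hypothesis of the theorem.

Otherwise $f$ is M-convex. Put $a_i=y+i(r+t)$, and suppose that $a_i\in J$ and $i<\ell$. Since $b_{i+1}-a_i=(\delta+1)r+t$, we have $\mathrm{inc}(a_i+t,b_{i+1})=\{r\}$. So (M-EXC), applied to $a_i$, $b_{i+1}$ and $t$, gives $a_{i+1}\in J$ and
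$$f(a_{i+1})-f(a_i)\le f(b_{i+1})-f(b_i).$$
Summing over $i$ yields $f(y+\ell(r+t))<f(y)$, again a contradiction. This proves Theorem 3.5. □

#### 3.6.4. Proof of Lemma 3.6

Put $h=h_{x,s}$.

[Case 1: $\delta(x,s)=0$] Here $h\le0$ on $J$. Let $w\in J$ have $h(w)=0$, and let $t'\in\mathrm{inc}(x,w)$ with $t'\perp s$. Then $h(w-t')=1$, so $w-t'\notin J$. By (J-EXC₀), one further step toward $x$ returns to $J$. This step must decrease $h$, so it is $-s$. Hence $w-s-t'\in J$, and $h$ vanishes there. Starting from $b$ and repeating this operation, we reach $x+\varepsilon(s+t)$.

[Case 2: $f$ is M-convex] Among the vectors $w\in J\cap B(x,b)$ with
$$h(w)\ge0,\qquad\langle t,w-x\rangle+h(w)\ge2\varepsilon-1,$$
choose one that maximizes $h(w)$. The vector $b$ shows that such vectors exist. Corollary 2.3 (i) gives $h(w)\le\varepsilon-1$, and hence
$$\langle s,w-x\rangle\ge\langle t,w-x\rangle\ge\varepsilon.$$

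Suppose that $a=x+i(s+t)\in J$ with $0\le i<\varepsilon$. Then $a\in B(x,w)$ and $s,t\in\mathrm{inc}(a,w)$. By (M-EXC), there is $t'\in\mathrm{inc}(a+t,w)$ with $a+t+t'\in J$ and $w'=w-t-t'\in J$.

If $t'\ne s$, then $t'\perp s$, so $h(w')=h(w)+2$ and $\langle t,w'-x\rangle\ge\langle t,w-x\rangle-2$. As $w'\in B(x,b)$, this contradicts the choice of $w$. Therefore $t'=s$ and $a+s+t\in J$. Induction on $i$ gives $x+\varepsilon(s+t)\in J$. □

## References

[1] K. Ando, S. Fujishige, and T. Naitoh, *A greedy algorithm for minimizing a separable convex function over a finite jump system*, J. Oper. Res. Soc. Japan, 38 (1995), pp. 362–375.

[2] N. Apollonio and A. Sebő, *Minconvex factors of prescribed size in graphs*, SIAM J. Discrete Math., 23 (2009), pp. 1297–1310.

[3] A. Bouchet and W. H. Cunningham, *Delta-matroids, jump systems, and bisubmodular polyhedra*, SIAM J. Discrete Math., 8 (1995), pp. 17–32.

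[4] N. Cheung, T. Chin, G. Liu, and C. Vinzant, *Valuated delta matroids and principal minors of Hermitian matrices*, Algebraic Combinatorics, 9 (2026), pp. 1257–1285.

[5] D. S. Hochbaum, *Lower and upper bounds for the allocation problem and other nonlinear optimization problems*, Math. Oper. Res., 19 (1994), pp. 390–409.

[6] N. Megiddo, *Combinatorial optimization with rational objective functions*, Math. Oper. Res., 4 (1979), pp. 414–424.

[7] N. Minamikawa, *Geodesic property of greedy algorithms for optimization problems on jump systems and delta-matroids*, arXiv:2206.10439.

[8] N. Minamikawa and A. Shioura, *Time bounds of basic steepest descent algorithms for M-convex function minimization and related problems*, J. Oper. Res. Soc. Japan, 64 (2021), pp. 45–60.

[9] K. Murota, *M-convex functions on jump systems: a general framework for minsquare graph factor problem*, SIAM J. Discrete Math., 20 (2006), pp. 213–226.

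[10] K. Murota, *A note on M-convex functions on jump systems*, arXiv:1907.06209.

[11] K. Murota and K. Tanaka, *A steepest descent algorithm for M-convex functions on jump systems*, IEICE Trans. Fundamentals, E89-A (2006), pp. 1160–1165.

[12] S. Shao and C. Xu, *Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection*, arXiv:2612.45404.

[13] A. Shioura, *Minimization of an M-convex function*, Discrete Appl. Math., 84 (1998), pp. 215–220.

[14] A. Shioura, *Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem*, Discrete Appl. Math., 134 (2004), pp. 303–316.

[15] A. Shioura and K. Tanaka, *Polynomial-time algorithms for linear and convex optimization on jump systems*, SIAM J. Discrete Math., 21 (2007), pp. 504–522.

[16] A. Tamura, *Coordinatewise domain scaling algorithm for M-convex function minimization*, Math. Program., 102 (2005), pp. 339–354.
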